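\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\,\mathrm{d}}

\title{SPIKE via Test Functions: A Short Analysis of Kernel Evolution\\ for Hyperbolic Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results on the Stable Physics-Informed Kernel Evolution (SPIKE) method of Su, Zhang and Zhao. The time derivative of a SPIKE solution is piecewise affine, and the Tikhonov term penalizes its jumps in value and slope. The optimality condition can therefore be tested with explicit functions, even at positive regularization. Constants give conservation. For scalar laws, the solution itself gives the amplitude bound, a function supported on two cells gives the characteristic speed, and an indicator function gives the Rankine--Hugoniot speed. The block tridiagonal solver for systems follows from the adjoint of the jump map. The proof uses no reproducing kernel theory, kernel autocorrelation or Hermite interpolation.
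\end{abstract}

\section{Introduction}

We consider the periodic conservation law
\[
\partial_t q+\partial_x f(q)=0,\qquad q(x,0)=q_0(x),\qquad x\in\T=\R/\Z,\quad t>0,
\]
for a state $q\in\R^d$. When $d=1$, smooth parts of a solution travel at the characteristic speed $f'(q)$. A jump from $q^-$ to $q^+$ travels at the Rankine--Hugoniot speed $(f(q^+)-f(q^-))/(q^+-q^-)$. A method with moving knots should reproduce both speeds and survive the passage from one regime to the other.

\subsection{Residual Minimization Approaches}

Dynamic parametric methods choose the velocity of the parameters by minimizing the instantaneous residual \cite{BPV,DZ,Lubich}, often with a Tikhonov term \cite{FLLN}. Su, Zhang and Zhao \cite{SZZ} apply this principle to sums of translates of a piecewise quadratic kernel. Their central result is that the evolution conserves mass, follows characteristics, and moves thin layers at the Rankine--Hugoniot speed. They also obtain an $O(N)$ solver for $N$ kernels, and use a zigzag solution of Burgers' equation to explain how regularization prevents blowup.

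Their route to the solver and the characteristic speed starts from dense normal equations, written with the quartic autocorrelation of the kernel. It introduces three auxiliary functions, recognizes one as a cubic Hermite spline, expands its derivative jumps, and localizes the right-hand side by the reproducing property. Taylor expansion then gives the knot speed. The knot analysis is presented as heuristic, and the vanishing regularization limit of the zigzag is shown numerically.

A revised version \cite{SZZrev} shortens the Hermite argument, proves that the resulting matrix is positive definite, and records a local conservative form. Its abstract also reports scalar amplitude bounds and quantitative characteristic following, and describes the shock analysis as formal. Our comparison with that version is limited to its abstract and its treatment of the method and solver. We therefore claim no priority for the statements in Section~\ref{sec:scalar}.

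The closest precedent for our argument is the moving finite element method of Miller and Miller \cite{MM}, which minimizes the same residual over linear splines with a different penalty. Without a penalty, the scalar method is a cellwise projection onto discontinuous piecewise affine functions. This observation is due to Wathen and Baines \cite{WB}, and its consequences for characteristics and shocks are classical \cite{Baines91,Baines94,ZB}. We borrow their description of the tangent space.

\subsection{Our Contribution}

With regularization, or for a system with shared knots, the minimization no longer splits into cells. Our point is that no splitting is needed. In SPIKE both the penalty and the constraint of shared knots involve only jumps at the knots, so the local argument survives.

\begin{itemize}
\item \textbf{One Identity}: Conservation, the amplitude bound and both speed laws follow by inserting a test function in the optimality condition. None depends on the solver.
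\item \textbf{Direct Solver}: The matrix of \cite{SZZ} is $JJ^*+B$, where $J$ records jumps and $B$ is block diagonal. Its correctness is checked without computing any entry.
\item \textbf{Rigorous Limits}: The identities hold at positive regularization. This lets us prove the limits that \cite{SZZ} takes formally or observes numerically.
\end{itemize}

The results of \cite{SZZ} are not collected there in a numbered theorem, so Section~\ref{sec:method} states them as Theorem~\ref{thm:main} and sets up the test functions. Section~\ref{sec:solver} derives the solver. Section~\ref{sec:scalar} treats regularization and knot motion, and Section~\ref{sec:end} concludes.

\section{SPIKE Method}\label{sec:method}

This section recalls the method, states the theorem, and identifies the available test functions.

\subsection{Representation and Evolution}

Let $\varphi(x)=\frac12\{x\}^2-\frac12\{x\}+\frac1{12}$, where $\{x\}$ is the fractional part. Derivatives of piecewise smooth functions are taken piecewise. The function $\varphi$ is continuous, $\varphi'$ jumps by $-1$ at the integers, and $\varphi''=1$ elsewhere. Both $\varphi$ and $\varphi'$ have mean zero. From now on $q$ denotes the approximation
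\[
q(x;\theta)=\sum_{i=1}^N a_i\varphi(x-x_i)+b,\qquad \sum_{i=1}^N a_i=0,\qquad N\ge2,
\]
whose parameters $\theta$ are $a_i,b\in\R^d$ and $x_i\in\T$. We assume that $f$ is $C^1$ near the range of $q$, and that $f\in C^3(\R)$ in the scalar statements.

A \emph{direction} is a triple $\gamma=(\alpha,v,\beta)$ with $\alpha_i,\beta\in\R^d$, $v_i\in\R$ and $\sum_i\alpha_i=0$. The derivative of $q$ in this direction is
\[
\psi_\gamma(x)=\sum_i\big(\alpha_i\varphi(x-x_i)-a_iv_i\varphi'(x-x_i)\big)+\beta .
\]
In particular $\partial_tq=\psi_{\dot\theta}$ and $q=\psi_{(a,0,b)}$. Write $r=\partial_tq+\partial_xf(q)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\T)$. Given $\lambda_a,\lambda_x,\lambda_b\ge0$, SPIKE chooses the direction $\dot\theta$ to minimize
\begin{equation}\label{eq:min}
\|r\|^2+\lambda_a\sum_i|\dot a_i|^2+\lambda_x\sum_i\dot x_i^2+\lambda_b|\dot b|^2 .
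\end{equation}
This is a convex quadratic, so $\dot\theta$ is a minimizer if and only if
\begin{equation}\label{eq:test}
\langle r,\psi_\gamma\rangle+\lambda_a\sum_i\dot a_i\cdot\alpha_i+\lambda_x\sum_i\dot x_iv_i+\lambda_b\,\dot b\cdot\beta=0
\qquad\text{for every direction }\gamma.
\end{equation}

When the knots are distinct, we number them increasingly with $x_{i+N}=x_i+1$. The \emph{cell} $I_i=(x_i,x_{i+1})$ has length $h_i$ and midpoint $m_i$. We put $q_i=q(x_i)$ and $[\psi]_i=\psi(x_i^+)-\psi(x_i^-)$.

\begin{theorem}\label{thm:main}
The SPIKE evolution has the following properties. In (ii), (iv) and (v) the knots are distinct, and in (iii)--(v) $d=1$.
\begin{enumerate}[(i)]
\item \textbf{Conservation.} The integral $\int_\T q\d x$ is constant in time.

\item \textbf{Linear cost.} If $\lambda_a,\lambda_x>0$, then $\dot\theta$ is determined by a positive definite periodic block tridiagonal system with $2d\times2d$ blocks. For fixed $d$, it can be computed with $O(N)$ operations and one flux average per cell.

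\item \textbf{Regularization.} If $\lambda_a,\lambda_x>0$, every initial parameter has a unique global evolution, and
\[
\sum_ia_i(t)^2\le\sum_ia_i(0)^2+\|q(\cdot,0)\|^2/\lambda_a .
\]
For the Burgers zigzag of Section~\ref{sec:reg}, the amplitude blows up at time $\frac14+\frac{\lambda_x}{16}$ if $\lambda_a=0$. If $\lambda_a>0$, the amplitude and the maximal absolute slope increase to $(64+\frac1{6\lambda_a})^{1/2}$ as $t\to\infty$. As $\lambda_a,\lambda_x\to0^+$, the height and width of the zigzag converge to those of the entropy solution, uniformly on bounded time intervals.

\item \textbf{Characteristics.} Suppose that $a_{i-1}a_ia_{i+1}\ne0$, and let $M$ be the supremum of $|f'''(q)(\partial_xq)^3|$ on $I_{i-1}\cup I_i$. Then
\[
|a_i|\,|\dot x_i-f'(q_i)|\le\frac M{12}\,(h_{i-1}^2+h_i^2)+\eta_i,
\]
where $\eta_i=O(\sqrt{\lambda_a}+\sqrt{\lambda_x})$ for fixed $\theta$, with the explicit bound \eqref{eq:eta}.

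\item \textbf{Shocks.} If $j<k<j+N$ and $a_ja_k\ne0$, then
\begin{equation}\label{eq:balance}
\frac{\mathrm d}{\mathrm dt}\int_{x_j}^{x_k}q\d x=\Phi_j-\Phi_k,\qquad
\Phi_i=f(q_i)-\Big(q_i+\frac{\lambda_x}{a_i}\Big)\dot x_i .
\end{equation}
A layer that collapses to a jump, in either sense of Proposition~\ref{prop:RH}, satisfies the Rankine--Hugoniot condition in the limit.
\end{enumerate}
\end{theorem}

\subsection{Conservation Property}

Take $\gamma=(0,0,\beta)$ in \eqref{eq:test}. Since $\int_\T q\d x=b$ and $\int_\T r\d x=\dot b$, we get $(1+\lambda_b)\dot b=0$. This proves (i), by the same argument as in \cite{SZZ}.

\subsection{Spline Structure and Test Functions}

Assume that the knots are distinct. Let $V$ be the space of $\R^d$-valued functions that are affine on each cell, with no continuity required. Define the \emph{jump map}
\[
J:V\to(\R^{2d})^N,\qquad (J\psi)_i=\big(-[\psi']_i,\ [\psi]_i\big).
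\]

\begin{proposition}\label{prop:jump}
For every direction $\gamma$, the function $\psi=\psi_\gamma$ lies in $V$ and satisfies
\begin{equation}\label{eq:jump}
(J\psi)_i=(\alpha_i,\ a_iv_i),\qquad\int_\T\psi\d x=\beta .
\end{equation}
Conversely, if $\psi\in V$ satisfies \eqref{eq:jump}, then $\gamma=(\alpha,v,\beta)$ is a direction and $\psi=\psi_\gamma$.
\end{proposition}

\begin{proof}
Inside a cell, $\psi_\gamma''=\sum_i\alpha_i=0$. The jumps and the mean are read off from those of $\varphi$ and $\varphi'$. Conversely, the jumps of the periodic step function $\psi'$ sum to zero, so $\gamma$ is a direction. The difference $\psi-\psi_\gamma$ has no jump in value or slope. It is therefore affine and periodic with mean zero, and so vanishes.
\end{proof}

In particular $q=\psi_{(a,0,b)}$ is a continuous linear spline, and
\begin{equation}\label{eq:qjump}
[\partial_xq]_i=-a_i,\qquad[\partial_tq]_i=a_i\dot x_i .
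\end{equation}
For $d=1$ we can solve \eqref{eq:jump} for $v_i$ whenever $a_i\neq0$, and take $v_i=0$ otherwise. As $\dot b=0$, condition \eqref{eq:test} gives
\begin{equation}\label{eq:scalar}
\boxed{\ \langle r,\psi\rangle=\lambda_a\sum_i\dot a_i\,[\psi']_i-\lambda_x\sum_{i:\,a_i\ne0}\frac{\dot x_i}{a_i}\,[\psi]_i\ }
\end{equation}
for every $\psi\in V$ that is continuous at the knots with $a_i=0$.

\section{Numerical Implementation}\label{sec:solver}

We now recover the algorithm of \cite{SZZ}, for any $d$.

\subsection{Initialization}

For fixed knots and $q_0\in H^1(\T)$, the initial spline has the mean of $q_0$ and minimizes $\|\partial_xq-q_0'\|$. The best step function approximation of $q_0'$ consists of the cell averages $\sigma_i=(q_0(x_{i+1})-q_0(x_i))/h_i$. It has mean zero, so it is the derivative of a periodic spline. By Proposition~\ref{prop:jump}, the amplitudes are $a_i=\sigma_{i-1}-\sigma_i$.

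\subsection{Evolution}

Let $\lambda_a,\lambda_x>0$, so that the minimizer of \eqref{eq:min} is unique. Let $g$ be the $L^2$ projection of $\partial_xf(q)$ onto $V$. Define $J^*Z\in V$ by $\langle J^*Z,\psi\rangle=Z\cdot J\psi$ for $\psi\in V$. Let $B$ be block diagonal with blocks $\operatorname{diag}(\mathbb I_d/\lambda_a,\ a_ia_i^T/\lambda_x)$. As in Reinsch's algorithm for smoothing splines \cite{Reinsch}, we solve for dual variables $Z_i=(D_i,D_i')\in\R^{2d}$.

\begin{proposition}\label{prop:solver}
If $(JJ^*+B)Z=-Jg$, then the minimizer of \eqref{eq:min} is
\begin{equation}\label{eq:vel}
\dot a_i=D_i/\lambda_a,\qquad\dot x_i=a_i\cdot D_i'/\lambda_x,\qquad\dot b=0 .
\end{equation}
\end{proposition}

\begin{proof}
Define $\dot\theta$ by \eqref{eq:vel} and put $w=-g-J^*Z$. Then $(Jw)_i=(BZ)_i=(\dot a_i,a_i\dot x_i)$. Also $w$ has mean zero, because $g$ does and $J$ annihilates constants. By Proposition~\ref{prop:jump}, $\dot\theta$ is a direction and $w=\psi_{\dot\theta}$. For every direction $\gamma$,
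\[
\langle r,\psi_\gamma\rangle=\langle w+g,\psi_\gamma\rangle=-Z\cdot J\psi_\gamma
=-\lambda_a\sum_i\dot a_i\cdot\alpha_i-\lambda_x\sum_i\dot x_iv_i ,
\]
which is \eqref{eq:test}.
\end{proof}

It remains to assemble the system. On $I_i$, the functions $1$ and $x-m_i$ are orthogonal, with squared norms $h_i$ and $h_i^3/12$. If $\psi=c+\sigma(x-m_i)$ on $I_i$ and $\psi=0$ elsewhere, then
\[
Z\cdot J\psi=c\cdot(D_i'-D_{i+1}')+\sigma\cdot e_i,\qquad e_i:=D_{i+1}-D_i-\tfrac{h_i}2(D_i'+D_{i+1}').
\]
Parseval's identity for $J^*Z$ gives
\begin{equation}\label{eq:form}
Z\cdot(JJ^*+B)Z=\sum_i\Big(\frac{|D_{i+1}'-D_i'|^2}{h_i}+\frac{12|e_i|^2}{h_i^3}+\frac{|D_i|^2}{\lambda_a}+\frac{(a_i\cdot D_i')^2}{\lambda_x}\Big).
\end{equation}
Only neighboring knots are coupled. If the form vanishes, then $D_i=0$ and $D_{i+1}'=D_i'=-D_{i+1}'$ for all $i$, so $Z=0$. The matrix is thus periodic block tridiagonal and positive definite. If $\bar f_i$ is the average of $f(q)$ over $I_i$, one integration by parts gives
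\begin{equation}\label{eq:g}
g=\frac{f(q_{i+1})-f(q_i)}{h_i}+\frac{12}{h_i^2}\Big(\frac{f(q_i)+f(q_{i+1})}2-\bar f_i\Big)(x-m_i)\qquad\text{on }I_i .
\end{equation}
The slopes and nodal values of $q$ are obtained from \eqref{eq:qjump} by two cumulative sums, whose constants are fixed by periodicity and by the mean $b$. Block Cholesky factorization fills only the last block row. The total cost is $O(N)$, which proves (ii). Expanding \eqref{eq:form} and $-Jg$ gives exactly the blocks $\mathbb G_{i,j}$ and the vectors $R_i$ of \cite{SZZ}.

\begin{remark}[Weights and Reference Speeds]
The penalty in \cite{SZZrev} is $\sum_i\lambda_i|\dot a_i|^2+\sum_i\mu_i(\dot x_i-c_i)^2$, with prescribed speeds $c_i$. To cover it, use $\lambda_i,\mu_i$ in $B$ and \eqref{eq:vel}, subtract $(0,a_ic_i)$ from the $i$th block of the right-hand side, and add $c_i$ to $\dot x_i$. The proof is unchanged. A different fixed inner product on $\R^d$ is absorbed by a linear change of variables.
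\end{remark}

\section{Analysis for Scalar Conservation Laws}\label{sec:scalar}

Throughout this section $d=1$. We first explain why regularization prevents blowup, and then determine how the knots move. Nothing from Section~\ref{sec:solver} is used.

\subsection{Regularization Analysis}\label{sec:reg}

We test with the solution itself, which is the standard route to norm conservation in variational dynamics \cite{Lubich}. Take $\gamma=(a,0,b)$ in \eqref{eq:test}. Since $qf'(q)\partial_xq$ is the derivative of a periodic function, $\langle r,q\rangle=\frac12\frac{\mathrm d}{\mathrm dt}\|q\|^2$. Hence
\begin{equation}\label{eq:energy}
\|q\|^2+\lambda_a\sum_ia_i^2\quad\text{is constant in time},
\end{equation}
whether or not the knots are distinct. This gives the bound in (iii).

For existence, view \eqref{eq:test} as a linear system for $\dot\theta$. Its matrix is positive definite if $\lambda_a,\lambda_x>0$. Its coefficients are integrals of sums of products of amplitudes, $f'(q)$, and translates of $\varphi$ and $\varphi'$. As a function of $\theta$, each factor is locally bounded in $L^\infty$ and locally Lipschitz in $L^1$, because $\varphi$ and $\varphi'$ have bounded variation. So $\dot\theta$ is a locally Lipschitz function of $\theta$. By (i) and \eqref{eq:energy}, the unique local solution stays in a compact set and is global.

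We turn to the \emph{Burgers zigzag} of \cite{SZZ}, for which $f(q)=q^2/2$ and
\[
q=a\varphi(x+\delta)-a\varphi(x-\delta),\qquad a(0)=8,\quad\delta(0)=\tfrac14 .
\]
Its height is $H=q(-\delta)=a\delta(1-2\delta)$, so $H(0)=1$. The entropy solution with these data is the zigzag with
\begin{equation}\label{eq:exact}
\delta^*(t)=(\tfrac14-t)_+,\qquad H^*(t)=\frac1{1+2(t-\frac14)_+}.
\end{equation}
Indeed, its slopes obey $\dot\sigma=-\sigma^2$, and for $t\ge\frac14$ it has a stationary downward jump from $H^*$ to $-H^*$.

While $a\ne0$ and $0<\delta<\frac12$, the map $\gamma\mapsto\psi_\gamma$ is a bijection onto $V$. The evolution is then locally unique for all nonnegative weights, and it suffices to find $a(t),\delta(t)$ satisfying \eqref{eq:scalar}. Let $\chi=x$ on $(-\delta,\delta)$ and $\chi=x-\frac12$ on $(\delta,1-\delta)$. A basis of $V$ consists of $1$, $\mathbf 1_{(-\delta,\delta)}$, $q$ and $\chi$. For the first two, both sides of \eqref{eq:scalar} vanish, since $r$ is odd and $\dot x_i/a_i=-\dot\delta/a$ at both knots. For $q$ we obtain \eqref{eq:energy}, with $\|q\|^2=H^2/3$:
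\begin{equation}\label{eq:z1}
H^2+6\lambda_aa^2=E^2,\qquad E:=\sqrt{1+384\lambda_a}.
\end{equation}
The function $\chi$ has slope $1$ and two jumps of $-\frac12$. On a cell of length $h$ where $q$ has slope $\sigma$, we have $r=(\dot\sigma+\sigma^2)\chi$. Thus \eqref{eq:scalar} reads $\sum h^3(\dot\sigma+\sigma^2)=-12\lambda_x\dot\delta/a$, summed over the two cells. Inserting $(h,\sigma)=(2\delta,-\frac H\delta)$ and $(1-2\delta,\frac{2H}{1-2\delta})$ gives
\begin{equation}\label{eq:z2}
(1-4\delta)\dot H+\Big(2H+\frac{6\lambda_x}a\Big)\dot\delta+2H^2=0 .
\end{equation}

\subsubsection{Unregularized Case}

If $\lambda_a=0$, then $H\equiv1$ and \eqref{eq:z2} becomes $\big(1+3\lambda_x\delta(1-2\delta)\big)\dot\delta=-1$. So $\delta$ reaches $0$ at time $\frac14+\frac{\lambda_x}{16}$, when $a=1/(\delta(1-2\delta))$ blows up.

\subsubsection{Regularized Case}

If $\lambda_a>0$, put $z=\delta(1-2\delta)$. By \eqref{eq:z1},
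\[
a=\frac E{\sqrt{z^2+6\lambda_a}},\qquad H=\frac{Ez}{\sqrt{z^2+6\lambda_a}} .
\]
Since $(1-4\delta)\,\mathrm dH/\mathrm d\delta\ge0$, equation \eqref{eq:z2} is a smooth autonomous equation for $\delta\in(0,\frac12)$, with
\[
0<-\dot\delta\le H\le E\delta/\sqrt{6\lambda_a}.
\]
Therefore $\delta$ stays positive and decreases to $0$ as $t\to\infty$. The height $H$ decreases. Both $a$ and $\sup|\partial_xq|=a(1-2\delta)$ increase to $E/\sqrt{6\lambda_a}=(64+\frac1{6\lambda_a})^{1/2}$.

\subsubsection{Vanishing Regularization Limit}

Put $K=1/H-1$, which increases from $0$, and $\varepsilon=\sqrt{24\lambda_a}$. By \eqref{eq:z1},
\[
K^2\le H^{-2}-1\le6\lambda_a/z^2\le\varepsilon^2/\delta^2 ,
\]
so $\delta K\le\varepsilon$. After division by $2H^2$, equation \eqref{eq:z2} can be written as
\[
\frac{\mathrm d}{\mathrm dt}\Big(\frac K2-\delta-2\delta K\Big)=1+K|\dot\delta|-\frac{3\lambda_x(1+K)^2}a|\dot\delta| .
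\]
We integrate over $[0,t]$. For $\tau\le t$ we have $K(\tau)\le\sqrt{\varepsilon K(t)/\delta(\tau)}$ and $a(\tau)\ge8$. Since $\int_0^{1/4}\delta^{-1/2}\d\delta=1$, it follows that at time $t$
\begin{equation}\label{eq:squeeze}
-\lambda_x(1+K)^2\le\frac K2-\delta-\Big(t-\frac14\Big)\le2\varepsilon+\sqrt{\varepsilon K}.
\end{equation}
The upper bound and $\sqrt{\varepsilon K}\le\varepsilon+K/4$ give $K\le4t+12\varepsilon$. So $K/2-\delta\to t-\frac14$ uniformly on bounded intervals as $\lambda_a,\lambda_x\to0^+$. Moreover $0\le\min(K/2,\delta)\le\sqrt\varepsilon$. Hence $K/2\to(t-\frac14)_+$ and $\delta\to(\frac14-t)_+$. These limits are \eqref{eq:exact}, and (iii) is proved.

\begin{remark}
The amplitude bound in \cite[Section 4.1.2]{SZZ} uses $H\le1/(1+4t)$. The inequality $\dot H\ge-4H^2$ obtained there gives the reverse estimate. The first integral \eqref{eq:z1} makes this step unnecessary and confirms the stated order $\lambda_a^{-1/2}$.
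\end{remark}

\subsection{Knot Dynamics}

The two speed laws express two properties of the residual. Its jump at a knot measures the deviation from the characteristic speed. Its integral over a thin layer measures the deviation from the Rankine--Hugoniot speed.

\subsubsection{Phase I: Characteristic Speed}

By \eqref{eq:qjump},
\begin{equation}\label{eq:rjump}
[r]_i=a_i\big(\dot x_i-f'(q_i)\big).
\end{equation}
Inside a cell, $q$ and $\partial_tq$ are affine, so $\partial_x^2r=f'''(q)(\partial_xq)^3$. For $\rho\in C^2[0,1]$, two integrations by parts give
\[
\rho(0)=\int_0^1(4-6s)\rho(s)\d s+\int_0^1s(1-s)^2\rho''(s)\d s ,
\]
and the last weight has integral $\frac1{12}$. Apply this to $r(x_i+sh_i)$ and $r(x_i-sh_{i-1})$, and subtract. We obtain
\[
|[r]_i|\le\frac M{12}(h_{i-1}^2+h_i^2)+\eta_i,\qquad\eta_i:=|\langle r,\psi\rangle| ,
\]
where $\psi\in V$ vanishes outside these two cells and
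\[
\psi(x_i+sh_i)=\frac{4-6s}{h_i},\qquad\psi(x_i-sh_{i-1})=-\frac{4-6s}{h_{i-1}},\qquad0<s<1 .
\]
Identity \eqref{eq:scalar} applies to $\psi$, so $\eta_i=0$ when $\lambda_a=\lambda_x=0$. In general, comparison with $\dot\theta=0$ in \eqref{eq:min} bounds each $\sqrt{\lambda_a}|\dot a_l|$ and $\sqrt{\lambda_x}|\dot x_l|$ by $\|\partial_xf(q)\|$. With $h=\min(h_{i-1},h_i)$, summing the jumps of $\psi'$ and $\psi$ in \eqref{eq:scalar} gives
\begin{equation}\label{eq:eta}
\eta_i\le\Big(\frac{24\sqrt{\lambda_a}}{h^2}+\frac{12\sqrt{\lambda_x}}{h\min_{|l-i|\le1}|a_l|}\Big)\|\partial_xf(q)\| .
\end{equation}
Together with \eqref{eq:rjump}, this proves (iv).

In the smooth regime of \cite{SZZ}, the slopes are bounded, and the cell lengths and amplitudes are of order $1/N$. As the regularization vanishes, (iv) then gives their estimate $\dot x_i=f'(q_i)+O(1/N)$. Their derivation also needs nonzero amplitudes, since it divides the knot equations by them.

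\subsubsection{Phase II: Shock Speed}

Take $\psi=\mathbf 1_{(x_j,x_k)}$ in \eqref{eq:scalar}. Its slope is zero, so $\lambda_a$ drops out:
\begin{equation}\label{eq:layer}
\int_{x_j}^{x_k}\partial_tq\d x+f(q_k)-f(q_j)=\lambda_x\Big(\frac{\dot x_k}{a_k}-\frac{\dot x_j}{a_j}\Big).
\end{equation}
By the Leibniz rule this is \eqref{eq:balance}. The next proposition completes the proof of Theorem~\ref{thm:main}. Part (a) is the sharp shock limit of \cite{SZZ}, with its smooth background expressed through bounded derivatives. Part (b) allows any number of knots in the layer.

\begin{proposition}\label{prop:RH}
Consider a sequence of scalar SPIKE solutions with distinct knots and a common flux. The weights, $N$ and the indices below may vary along the sequence.
\begin{enumerate}[(a)]
\item Write $x_j=x_s-\delta$, $x_{j+1}=x_s+\delta$, $a=a_j$ and
\[
q=a\varphi(x-x_j)-a\varphi(x-x_{j+1})+\tilde q .
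\]
At a given instant, suppose that $a_{j+1}=-a$, that $\delta\to0$, and that $q_j\to q^-$ and $q_{j+1}\to q^+\ne q^-$. If $\lambda_x$, $(\partial_t\tilde q)(x_s)$ and $(\partial_x\tilde q)(x_s)$ stay bounded, then
\[
\dot x_s\to\frac{f(q^+)-f(q^-)}{q^+-q^-}.
\]
\item On a compact time interval, let $j<k<j+N$ and $a_ja_k\neq0$, and suppose that $x_j$ and $x_k$ converge uniformly to one curve $x_s$. Suppose that $\dot x_j$, $\dot x_k$ and $q|_{[x_j,x_k]}$ are uniformly bounded. If $q_j\to q^-$, $q_k\to q^+$, $\lambda_x/a_j\to0$ and $\lambda_x/a_k\to0$, all in $L^1$ in time, then $x_s$ is Lipschitz and
\[
(q^+-q^-)\,\dot x_s=f(q^+)-f(q^-)\qquad\text{for almost every }t .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $I_j$ we have $q=-a(1-2\delta)(x-x_s)+\tilde q$. With $H=a\delta(1-2\delta)$, this gives
\[
2H=q_j-q_{j+1}+2\delta\,(\partial_x\tilde q)(x_s)\to q^--q^+ .
\]
So $|a|\to\infty$. Since $\partial_tq$ is affine on $I_j$, its integral is $2\delta\,(\partial_tq)(x_s)=2H\dot x_s+2\delta\,(\partial_t\tilde q)(x_s)$. Thus \eqref{eq:layer} with $k=j+1$ reads
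\[
2\Big(H+\frac{\lambda_x}a\Big)\dot x_s=f(q_j)-f(q_{j+1})-2\delta\,(\partial_t\tilde q)(x_s),
\]
and the claim follows on passing to the limit.

(b) The mass $\int_{x_j}^{x_k}q\d x$ tends to zero uniformly, so $\Phi_j-\Phi_k\to0$ in distributions by \eqref{eq:balance}. The speeds are bounded, so $x_s$ is Lipschitz and $\dot x_j,\dot x_k$ converge weak-$*$ in $L^\infty$ to $\dot x_s$. The other factors in $\Phi_j$ and $\Phi_k$ converge in $L^1$. Hence $\Phi_j\to f(q^-)-q^-\dot x_s$ and $\Phi_k\to f(q^+)-q^+\dot x_s$ in distributions, and the two limits are equal.
\end{proof}

\begin{remark}
The shock calculation in \cite{SZZ} first removes the regularization. It then reaches \eqref{eq:layer}, with zero right-hand side, by varying the center of a two-kernel model. Proposition~\ref{prop:RH} does not require the regularization to vanish.
\end{remark}

\section{Conclusions}\label{sec:end}

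The velocities in SPIKE are read off from the jumps of a piecewise affine function. With this description, the fast solver is a short duality argument. Conservation, the amplitude bound and the two speed laws each come from one test function. The algorithm is unchanged, so the experiments of \cite{SZZ} apply to it as they stand.

As in \cite{SZZ}, the shock statement determines the speed of a layer that is assumed to collapse. We do not prove that such layers form for general data. Convergence to the entropy solution is established here only for the zigzag, and the general question raised in \cite{SZZ} is not settled by this argument.

\end{document}
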